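# Rate-Optimal Learning of Mixtures of Plackett-Luce Models at Any Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter estimation for a mixture of $K$ Plackett-Luce (PL) models from $m$ rankings of $n$ items. Nguyen and Zhang (2023) gave a finite sample bound when the components differ on $L$ items with Gaussian utilities. Their bound needs $L\ge e^{\Omega(\sqrt{\log n})}$, loses a factor $e^{O(\sqrt{\log n})}$, and has a term that does not vanish as $m$ grows. We remove all three limitations. For constant $K$, our polynomial time algorithm has error $O(\sqrt{n/m})$ for every $L\ge1$ and every $n\ge2K$. When $L\gtrsim K$, its error is $O(\sqrt{K^2n/m})$ with an absolute constant, which matches a local minimax lower bound. Both results follow from guarantees for deterministic utilities. The main tool is a quantitative form of the fact that any $n$ distinct PL distributions on $n$ items are linearly independent. This also proves the conjecture of Zhao, Piech and Xia (2016) that $K$-component mixtures are identifiable whenever $n\ge 2K$.

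## 1 Introduction

The Plackett-Luce model assigns a utility $\theta_i\in\mathbb R$ to each of $n$ items. A ranking $\pi$, listed from best to worst, has probability
$$P_\theta(\pi)=\prod_{i=1}^{n-1}\frac{e^{\theta_{\pi_i}}}{\sum_{j\ge i}e^{\theta_{\pi_j}}}.$$
Item $i$ precedes item $j$, written $i\succ j$, with probability $\sigma(\theta_i-\theta_j)$, where $\sigma(t)=1/(1+e^{-t})$. Populations with several kinds of taste are modeled by mixtures of these distributions.

**Problem Descriptions.** We observe $m$ independent rankings from
$$p^*=\sum_{k=1}^K\beta_k^*P_{\theta^{*k}},\qquad K\ge2 .$$
Shifting a utility vector does not change its distribution, so all utility vectors are centered. The error of an estimate is
$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)=\min_{\varsigma}\Big(\sum_k\|\hat\theta^{\varsigma(k)}-\theta^{*k}\|^2\Big)^{1/2},$$
where $\varsigma$ ranges over relabelings. In the *top-$L$ model* of Nguyen and Zhang (2023), the weights are uniform. Before centering, the first $L$ utilities of each component are independent standard Gaussians and the others are zero.

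**Prior Works.** The closest result, and the strongest we know for this problem, is the main theorem of Nguyen and Zhang (2023). They cluster the rankings spectrally and fit each cluster by least squares. In the top-$L$ model with constant $K$, $m\gtrsim\max\{K^4,Kn\}$ and $L\gtrsim e^{C\sqrt{\log n}}$, they obtain
$$\operatorname{dist}\lesssim e^{O(\sqrt{\log n})}\Big(\sqrt{\frac{K^2n\log n}{m}}+\frac{\sqrt{Kn}}{e^{L^{0.99}}}\Big)\tag{1}$$
with probability $1-O(Kn^{-8})-O(K^2n^2e^{-L^{0.99}})$. They drop the second term when $L$ is polynomial in $n$ and $n=\omega(\log m)$. They leave open the regimes $L\asymp\log n$ and $L=O(1)$, as well as the basin of attraction of EM.

When $L=O(1)$ the rankings cannot be clustered consistently, and identifiability becomes the first obstacle. Zhao, Piech and Xia (2016) showed that $K$-component mixtures are not identifiable for $n\le2K-1$. They proved that this threshold is sharp for $K=2$ and conjectured that it is sharp for all $K$. They also proved generic identifiability; see Zhang et al. (2022) and the survey of Fang et al. (2026). Li et al. (2026) state an identifiability result for partial rankings that assumes distinct scores on a set of auxiliary items. These results do not cover the top-$L$ model with small $L$, where most utilities are tied, and they give no rates. Oh and Shah (2014) learn mixtures from pairwise comparisons under rank and incoherence conditions. Shah and Song (2018) study clustering of rankings.

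**Our Contributions.**

- We obtain the rate $\sqrt{n/m}$ in the top-$L$ model for every $L\ge1$, with no logarithmic loss and no error floor (Theorem 1).
- We obtain the same rate for all mixtures with bounded utilities and any fixed positive separation. For well separated mixtures, a moment condition replaces boundedness and the dependence on $K$ is optimal (Theorem 2 and Proposition 3).
- We prove the identifiability conjecture, together with a stability bound that does not depend on $n$ (Theorem 4). This yields a basin of attraction for gradient EM whose radius does not depend on $n$ (Theorem 5).

## 2 The Algorithm

Write a mixture as $\psi=(\theta^k,a_k)_{k\le K}$, where $\beta_k\propto e^{a_k}$ and $\sum_ka_k=0$, and let $p_\psi$ be its distribution. For $h=(u^k,b_k)_{k\le K}$, let $\|h\|$ be the Euclidean norm and $\|h\|_{\max}=\max_k\|(u^k,b_k)\|$. Matrix norms are operator norms.

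The *inputs* are $K$, a lower bound $\beta_0$ on the weights, and two numbers $B\ge1$ and $\Delta_0\in(0,1]$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants unless a dependence is stated. We split the data into five batches of size $N=\lfloor m/5\rfloor$. No ranking is used in two steps.

### 2.1 Spectral Initialization

We use the pairwise embedding of Shah and Song (2018) and Nguyen and Zhang (2023), rescaled as
$$x(\pi)=n^{-1/2}\big(\mathbf 1[i\succ j]\big)_{i<j}.$$

> **Algorithm 1 (Spectral Centers).** Set $R=C_0/\sqrt{\beta_0}$.
> 1. Stack the vectors $x(\pi)$ of one batch as rows. Let $Q$ project onto the top $K$ right singular vectors.
> 2. Form the points $Qx(\pi)$ of a second batch. Call one *dense* if at least $\beta_0N/4$ of them lie within $2R$ of it.
> 3. Return a maximal set of dense points with pairwise distances greater than $6R$.

The next routine is a weighted version of the least squares estimator of Nguyen and Zhang. Its output is arbitrary if a formula is undefined.

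> **Algorithm 2 (Weighted Least Squares).** Given nonnegative functions $q^1,\dots,q^K$ of a ranking that sum to one, and $N'$ fresh rankings $\pi_l$, return
> $$\hat\beta_k=\frac1{N'}\sum_lq^k(\pi_l),\qquad \hat\theta^k_i=\frac1n\sum_{j\ne i}\sigma^{-1}(\hat P^k_{ij}),\qquad\text{where }\ \hat P^k_{ij}=\frac{\sum_lq^k(\pi_l)\mathbf 1[i\succ j\text{ in }\pi_l]}{\sum_lq^k(\pi_l)}.$$

Overlapping components need a different initialization. Fix at most 31 matchings on $[n]$, constructed in Appendix A, such that every centered $u$ satisfies
$$\sum_{\text{matchings}}\ \sum_{\text{edges }(i,j)}(u_i-u_j)^2\ge c\|u\|^2.\tag{2}$$

> **Algorithm 3 (Spectral List Search).** The parameter $\eta>0$ is a small constant.
> 1. For a matching with $d$ edges, let $y(\pi)\in\{0,1\}^d$ record its comparisons. Let $\hat\Sigma$ be the average of $yy^\top$ over one batch. For an interval $I\subseteq[d]$, let $V_I\subseteq\mathbb R^I$ be spanned by the top $\min\{K,|I|\}$ left singular vectors of $\hat\Sigma_{I,I^c}$, completed arbitrarily if necessary.
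> 2. For each matching and each partition of $[d]$ into at most $4K+1$ intervals, list the points of a grid forming an $\eta$-net of the ball of radius $\sqrt n$ in $\bigoplus_IV_I$.
> 3. For each choice of one listed vector per matching, clip the entries to $[\sigma(-2B),\sigma(2B)]$ and apply $\sigma^{-1}$. Fit a centered $\theta$ to these edge differences by least squares. Keep it if $\|\theta\|_\infty\le B+1$.
> 4. Form all mixtures of $K$ kept vectors, with weights from an $\eta$-net of the probability vectors with $\min_k\beta_k\ge\beta_0$. Return the one with the largest likelihood on a second batch.

**Intuition behind Algorithm 3.** Within a component, comparisons along a matching are independent. The off-diagonal blocks of $\hat\Sigma$ therefore carry information only about the component means. One block can miss a direction that is concentrated on a few edges. We show that some partition into $O(K)$ intervals misses nothing.

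**Remarks.** Projection onto a singular subspace goes back to Vempala and Wang (2004) and Achlioptas and McSherry (2005). For mixtures of product distributions, Chaudhuri and Rao (2008) used correlations between blocks of coordinates, and Feldman, O'Donnell and Servedio (2008) used a candidate list followed by maximum likelihood. Our interval argument needs only $O(n)$ samples and no incoherence assumption.

### 2.2 Iterative Refinement via EM

The E-step at $\psi$ computes $q_\psi^k(\pi)=\beta_kP_{\theta^k}(\pi)/p_\psi(\pi)$. We follow it by one of two M-steps.

- The *least squares step* runs Algorithm 2 with the weights $q_\psi^k$.
- The *gradient step* returns $\psi+\frac{\gamma}{N'}\sum_lU_\psi(\pi_l)$, where $U_\psi=\nabla\log p_\psi=\sum_kq^k_\psi\nabla\log(\beta_kP_{\theta^k})$. By shift invariance, it preserves centering.

To *iterate at rate* $\rho\in(0,1)$ means to take $t_{\max}$ steps, the $t$-th of which uses $N_t$ fresh rankings, where
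$$t_{\max}=\Big\lceil\frac{\log(N\beta_0/n)}{2\log(1/\rho)}\Big\rceil,\qquad N_t=\lfloor(1-\rho)\rho^{t_{\max}-t}N\rfloor .$$
This uses at most one batch in total.

> **Algorithm 4 (Overall Algorithm).** Set $D=C_1\sqrt{1/\beta_0+B}$, with $C_1\ge100C_0$, and run Algorithm 1.
> - *Separated branch.* If it returns exactly $K$ centers with pairwise distances at least $D$, run Algorithm 2 with $q^k(\pi)$ indicating that the $k$-th center is nearest to $x(\pi)$. Then iterate the least squares step at rate $1/2$.
> - *Overlapping branch.* Otherwise run Algorithm 3, then iterate the gradient step at rate $\rho$.

The constants $\eta,\gamma,\rho$ depend only on the inputs and are chosen in the proofs. The separated branch takes time polynomial in $n,m,K$. The overlapping branch takes $m\,n^{O(K^3)}$ arithmetic operations, up to a factor depending only on the inputs.

## 3 Theoretical Analysis

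Section 3.1 gives the error bounds, and Section 3.2 gives the two structural results behind them. The proofs are in the appendix.

### 3.1 Finite Sample Error

**Theorem 1.** *Consider the top-$L$ model and fix $\delta\in(0,1/2]$. Run Algorithm 4 with $\beta_0=1/K$, $B=C_2\log(K/\delta)$ and $\Delta_0=\delta/(2K^2)$.*

*(a) If $L\ge C(K+\log(1/\delta))$ and $m\ge CKn$, then with probability $1-O(Kn^{-10})-O(e^{-cL})$ the separated branch is taken and*
$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)\le C\sqrt{\frac{K^2n}{m}}.$$

*(b) There is a constant $C_{K,\delta}$ such that for all $n\ge2K$, all $1\le L\le n$ and all $m\ge C_{K,\delta}\,n$, with probability at least $1-\delta$,*
$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta^*)\le C_{K,\delta}\sqrt{\frac nm}.$$

For constant $K$ and $\delta=1/2$, part (a) applies as soon as $L$ exceeds a constant. It improves (1) in the range of $L$, in the error and in the failure probability, and it places no upper limit on $m$. Part (b) covers the remaining values of $L$, down to a single informative item. The algorithm is not told $L$ or which items are informative.

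Theorem 1 follows from a result for fixed utilities. Define
$$\mu(\theta)=\mathbb E_\theta\, x(\pi),\qquad\mu_k=\mu(\theta^{*k}),\qquad\Gamma=\min_{j\ne k}\|\mu_j-\mu_k\|,\qquad\kappa=\max_k\|\theta^{*k}\|_\infty .$$
We always assume $\min_k\beta^*_k\ge\beta_0$, and we consider two conditions.

- **Condition O (overlap allowed).** $n\ge2K$, $\kappa\le B$, and $\|\theta^{*j}-\theta^{*k}\|\ge\Delta_0$ for all $j\ne k$.
- **Condition S (separated).** $\Gamma^2\ge C_3(1/\beta_0+\kappa)$, and $\frac1n\sum_ie^{8|\theta_i^{*k}|}\le M$ for all $k$.

Since $\Gamma^2\le n$ and $K\le1/\beta_0$, either condition implies $K\le n$.

**Theorem 2.** *Fix $\tau\ge1$. In each case below, the output of Algorithm 4 satisfies the stated bound, after relabeling, with probability at least $1-Ce^{-\tau\sqrt n}$.*

*(a) Under Condition O, if $m\ge C_*n$, then $\|\hat\psi-\psi^*\|\le C_*\sqrt{n/m}$. Here $C_*$ depends only on the inputs and $\tau$.*

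*(b) Under Condition S, if $\Gamma\ge2D$ and $m\ge C_{M,\tau}\,n/\beta_0$, then the separated branch is taken and $\|\hat\psi-\psi^*\|_{\max}\le C_{M,\tau}\sqrt{n/(\beta_0m)}$.*

These bounds control the weights as well as the utilities, and $\operatorname{dist}\le\|\hat\psi-\psi^*\|\le\sqrt K\|\hat\psi-\psi^*\|_{\max}$. The rate cannot be improved, even in a shrinking neighborhood of the truth.

**Proposition 3.** *Let the weights be uniform, let $\|\theta^{*j}-\theta^{*k}\|\ge\Delta$ for $j\ne k$, and let $m\ge\max\{K,K^2n/\Delta^2\}$. For every estimator there is a $\boldsymbol\theta$ with $\max_k\|\theta^k-\theta^{*k}\|\le\sqrt{Kn/m}$ under which $\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta)\ge c\sqrt{K^2n/m}$ with probability at least $1/4$.*

This lower bound lets all $n$ utilities vary. It does not rule out a faster rate for an estimator that assumes most utilities are exactly tied.

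### 3.2 Identifiability and Convergence of EM

**Theorem 4.** *(a) Any $n$ or fewer distinct PL distributions on $n$ items are linearly independent. Hence mixtures of at most $K$ PL distributions are identifiable whenever $n\ge2K$.*

*(b) Under Condition O there is $\lambda\in(0,1]$, depending only on the inputs, such that every $\psi$ with utilities in $[-B-1,B+1]$ and weights at least $\beta_0/2$ satisfies, after the best relabeling,*
$$\|p_\psi-p^*\|_1\ge\lambda\min\{1,\|\psi-\psi^*\|\}.$$

By the non-identifiability theorem of Zhao, Piech and Xia, the threshold $n\ge2K$ is sharp.

Our proof constructs a bounded function whose mean vanishes under all the given PL distributions but one. Whether an item comes first is independent of the order of the others. So each item can be spent to cancel one distribution, provided that removing it keeps the remaining distributions distinguishable from the target. Test functions and groups of comparisons were used for Mallows mixtures by Liu and Moitra (2018) and Mao and Wu (2022). Inequalities like (b) play the same role for mixtures in fixed dimension (Chen 1995; Heinrich and Kahn 2018).

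Call a step *$(r_0,\rho,A)$-contracting* in a norm if the following holds. For every fixed $\psi$ within $r_0$ of $\psi^*$, every $s\ge1$ and every sample size $N'\ge Asn/\beta_0$, its output $\psi^+$ satisfies
$$\|\psi^+-\psi^*\|\le\rho\|\psi-\psi^*\|+\sqrt{\frac{Asn}{\beta_0N'}}\tag{3}$$
in that norm, with probability at least $1-Ce^{-s\sqrt n}$.

**Theorem 5.** *(a) Under Condition O, the gradient step is contracting in $\|\cdot\|$, with $\gamma$, $r_0$, $\rho<1$ and $A$ depending only on the inputs.*

*(b) Under Condition S, the least squares step is $(1/8,1/2,A)$-contracting in $\|\cdot\|_{\max}$, with $A$ depending only on $M$.*

Combining a population contraction with sample splitting follows Balakrishnan, Wainwright and Yu (2017). Part (b) is analogous to the result of Kwon and Caramanis (2020) for separated Gaussian mixtures.

## 4 Conclusion

For constant $K$, PL mixtures with bounded utilities can be learned in polynomial time at the rate $\sqrt{n/m}$, at any fixed separation and down to the identifiability threshold. The list search is a theoretical device, and we report no experiments. It would be useful to reduce its exponent and to find the best dependence of $C_*$ on $K$ and $\Delta_0$. Our convergence results concern gradient and least squares M-steps on fresh samples. The analysis of exact EM on a reused sample remains open.

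## References

- Achlioptas, D.; McSherry, F. 2005. On spectral learning of mixtures of distributions. *COLT*.
- Balakrishnan, S.; Wainwright, M.; Yu, B. 2017. Statistical guarantees for the EM algorithm. *Ann. Statist.*
- Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- Chaudhuri, K.; Rao, S. 2008. Learning mixtures of product distributions using correlations and independence. *COLT*.
- Chen, J. 1995. Optimal rate of convergence for finite mixture models. *Ann. Statist.*
- Fang, S.; Han, R.; Luo, Y.; Xu, Y. 2026. Recent advances in the Bradley–Terry model. arXiv:2601.14727.
- Feldman, J.; O'Donnell, R.; Servedio, R. 2008. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*
- Heinrich, P.; Kahn, J. 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
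- Hoory, S.; Linial, N.; Wigderson, A. 2006. Expander graphs and their applications. *Bull. AMS*.
- Kontorovich, A. 2024. On the tensorization of the variational distance. arXiv:2409.10368.
- Kwon, J.; Caramanis, C. 2020. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*.
- Li, D.; Zhang, Z.; Wang, L.; Zhang, H. R. 2026. MoPLEx: Estimating Plackett-Luce mixture models for multi-objective alignment. arXiv:2608.25200.
- Liu, A.; Moitra, A. 2018. Efficiently learning mixtures of Mallows models. *FOCS*.
- Mao, C.; Wu, Y. 2022. Learning mixtures of permutations. *Ann. Statist.*
- Nguyen, D.; Zhang, A. Y. 2023. Efficient and accurate learning of mixtures of Plackett-Luce models. *AAAI*; arXiv:2302.05343.
- Oh, S.; Shah, D. 2014. Learning mixed multinomial logit model from ordinal data. *NeurIPS*.
- Shah, D.; Song, D. 2018. Learning RUMs: Reducing mixture to single component via PCA. Manuscript.
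- Tsybakov, A. 2009. *Introduction to Nonparametric Estimation*. Springer.
- Vempala, S.; Wang, G. 2004. A spectral algorithm for learning mixture models. *JCSS*.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Zhang, X.; Zhang, X.; Loh, P.-L.; Liang, Y. 2022. On the identifiability of mixtures of ranking models. arXiv:2201.13132.
- Zhao, Z.; Piech, P.; Xia, L. 2016. Learning mixtures of Plackett-Luce models. *ICML*; arXiv:1603.07323.

---

# Appendix

## A Preliminaries

We write $\mathbb E_*$ for expectation under $p^*$. A ranking from $P_\theta$ is the increasing order of independent exponential *clocks* $T_i$ with rates $e^{\theta_i}$. We use two standard consequences of this representation and the product formula.

- **(F1)** The orders induced on disjoint sets of items are independent. Each is PL with the restricted utilities.
- **(F2)** For $i\in S$, the event that $i$ is first in $S$ is independent of the order on $S\setminus\{i\}$.

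### A.1 Useful Inequalities

Besides the Chernoff, Bernstein and bounded differences inequalities, we use the following results.

**Random matrices** (Vershynin 2018, Chapter 4). An $N\times d$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt N+\sqrt d+\sqrt t)$ with probability at least $1-2e^{-t}$. For $N\ge d+t$ i.i.d. vectors in $\{0,1\}^d$ with independent coordinates, the sample mean and covariance are within $C\sqrt{(d+t)/N}$ of their population values with probability at least $1-4e^{-t}$.

**Talagrand's inequality** (Bousquet 2002). Let $Y_l$ be i.i.d. copies of a vector $Y$ with $\|Y\|\le b$ and $\mathbb E\langle v,Y\rangle^2\le V$ for all unit $v$. With probability at least $1-e^{-t}$,
$$\Big\|\frac1N\sum_{l\le N}Y_l-\mathbb EY\Big\|\le C\Big(\sqrt{\frac{\mathbb E\|Y\|^2}{N}}+\sqrt{\frac{Vt}{N}}+\frac{bt}{N}\Big).\tag{4}$$

**Product measures** (Kontorovich 2024, Theorem 1). Two product Bernoulli distributions with mean vectors $\nu,\nu'$ are at total variation distance at least $c\min\{1,\|\nu-\nu'\|\}$.

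**Expanders** (Margulis and Gabber–Galil; see Hoory, Linial and Wigderson 2006, Section 8). For every $q$ there is an explicit 8-regular multigraph on $q^2$ vertices whose second eigenvalue is at most $5\sqrt2<8$.

To obtain (2), take $q=\lceil\sqrt n\rceil$, so that $n\le q^2\le2n$. Map the vertices onto $[n]$, at most two to one, and delete loops. A centered $u$ lifts to a vector whose squared distance from the constants is at least $\|u\|^2$, so the spectral gap gives (2) for the resulting multigraph. Its degrees are at most 16, so greedy edge coloring splits it into at most 31 matchings.

### A.2 Two Properties of PL Distributions

Part (a) of the next lemma is due to Shah and Song (2018), and the argument for (c) is that of Nguyen and Zhang (2023). We include the proofs to fix the scaling.

**Lemma 6.** *(a) For unit $v$ and $t\ge0$, $P_\theta(\langle v,x-\mu(\theta)\rangle\ge t)\le e^{-t^2}$.*

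*(b) $\|\mu(\theta)-\mu(\theta')\|\le\|\theta-\theta'\|/4$.*

*(c) Let $E$ have $N\ge n$ independent rows, each of the form $x(\pi)-\mu(\theta)$ with $\pi\sim P_\theta$, where $\theta$ may depend on the row. Then $\|E\|\le C\sqrt N$ with probability at least $1-2ne^{-N}$.*

*Proof.* (a) Changing the clock $T_i$ changes $\langle v,x\rangle$ by at most $n^{-1/2}\sum_j|v_{ij}|\le(\sum_jv_{ij}^2)^{1/2}$. The squares of these bounds sum to 2. Apply the bounded differences inequality.

(b) Use $\sigma'\le1/4$ and $\sum_{i<j}(u_i-u_j)^2\le n\|u\|^2$.

(c) The round-robin schedule splits all pairs into $n-1$ or $n$ matchings, each missing at most one item. By (F1), each corresponding block of $E$ has independent centered entries bounded by $n^{-1/2}$. Its squared norm is at most $CN/n$ with probability at least $1-2e^{-N}$. Finally, $\|E\|^2$ is at most the sum of these squared norms. ∎

**Lemma 7.** *Let $\psi$ be any mixture, possibly with one component, and take all norms of functions under $p_\psi$. For every $h$, the variable $\langle U_\psi,h\rangle$ has sub-exponential norm at most $C\|h\|_{\max}$. If $\|h\|_{\max}\le1/8$, then $\Lambda=p_{\psi+h}/p_\psi$ satisfies*
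$$\|\Lambda\|_{L^4}\le C,\qquad\|\Lambda-1-\langle U_\psi,h\rangle\|_{L^2}\le C\|h\|_{\max}^2,\qquad\|\Lambda-1\|_{L^2}\le C\|h\|_{\max}.$$

*Proof.* By homogeneity of the first claim, assume $\|h\|_{\max}\le1/8$. Reveal the label and the clocks. Given label $k$, the variables $\xi_i=e^{\theta_i^k}T_i$ are independent standard exponentials. With $u=u^k$ and $t\in[0,1]$, the log-likelihood ratio of $\psi+th$ to $\psi$ for these complete data is
$$\ell_t=tb_k-\log\sum_j\beta_je^{tb_j}+\sum_i\big(tu_i-(e^{tu_i}-1)\xi_i\big).$$
Since $|tu_i|\le1/8$,
$$\mathbb E[e^{4\ell_t}\mid k]\le C\prod_i\frac{e^{4tu_i}}{1+4(e^{tu_i}-1)}\le Ce^{C\|u\|^2}\le C'.$$
The derivative $\ell_t'$ is $\sum_iu_ie^{tu_i}(1-\xi_i)$ plus a term bounded by $C\|h\|_{\max}$. By Bernstein's inequality, its sub-exponential norm is at most $C\|h\|_{\max}$. Also $|\ell_t''|\le\|h\|_{\max}^2+2\sum_iu_i^2\xi_i$. Hölder's inequality gives
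$$\|(e^{\ell_t})''\|_{L^2}\le\|e^{\ell_t}\|_{L^4}\big(\|\ell_t'\|_{L^8}^2+\|\ell_t''\|_{L^4}\big)\le C\|h\|_{\max}^2 .$$
Taylor's formula now proves the claims for $e^{\ell_1}$ and $\ell_0'$. Their conditional expectations given $\pi$ are $\Lambda$ and $\langle U_\psi,h\rangle$, and conditioning contracts every $L^p$ norm. ∎

## B Identifiability

In this section $\mathbb E_j$ is expectation under $P_{\theta^j}$, and $\operatorname{osc}_S(u)=\max_Su-\min_Su$.

### B.1 Test Functions

**Lemma 8.** *Let $|S|\ge r+1$ and $\theta^0,\dots,\theta^r\in[-B,B]^S$. Put $\omega_j=\operatorname{osc}_S(\theta^j-\theta^0)$. There is a function $f$ of the order on $S$ with $|f|\le1$ such that*
$$\mathbb E_jf=0\quad(1\le j\le r),\qquad|\mathbb E_0f|\ge c(|S|,B)\prod_{j=1}^r\omega_j .$$

*Proof.* We use induction on $r$. For $r=0$ take $f=1$, and if some $\omega_j=0$ take $f=0$.

Let $p_i^j$ be the probability under $\theta^j$ that $i$ is first in $S$. Then $p_i^j\ge p_{\min}:=e^{-2B}/|S|$. With $u=\theta^j-\theta^0$,
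$$p_i^0-p_i^j=p_i^j\sum_{a\in S}p_a^0\,(e^{u_a-u_i}-1).\tag{5}$$
Set $\epsilon=p_{\min}e^{-8B}/4$. Call item $i$ *critical* for index $j$ if $\operatorname{osc}_{S\setminus\{i\}}(\theta^j-\theta^0)<\epsilon\omega_j$. We claim that there are an index $j$ and an item $i$, critical for no index other than $j$, such that
$$|p_i^0-p_i^j|\ge p_{\min}^2e^{-4B}\omega_j/4.\tag{6}$$

*Case 1: $r=1$, or no index has a critical item.* Take $j=1$ and let $i$ minimize $u$. All terms of the sum in (5) are nonnegative, and one is at least $p_{\min}\omega_1$. This gives (6).

*Case 2: $r\ge2$ and some index $j$ has a critical item $i_0$.* Here $|S|\ge3$. For $i\ne i'$, the sets $S\setminus\{i\}$ and $S\setminus\{i'\}$ overlap and cover $S$, so their oscillations sum to at least the oscillation on $S$. Each index therefore has at most one critical item. Since $|S|>r$, some item $i$ is critical for no index.

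For $a\ne i_0$ we have $|u_a-u_i|<\epsilon\omega_j$, and therefore $|u_{i_0}-u_i|\ge\omega_j/2$. For $|t|\le4B$ we have $e^{-4B}|t|\le|e^t-1|\le e^{4B}|t|$. So the sum in (5) has absolute value at least
$$p_{\min}e^{-4B}\omega_j/2-e^{4B}\epsilon\omega_j=p_{\min}e^{-4B}\omega_j/4 .$$
This proves the claim.

Apply the induction hypothesis on $S\setminus\{i\}$ to the indices other than $j$, and call the resulting function $f'$. Each of their oscillations is at least $\epsilon$ times its value on $S$. Put
$$f=\big(\mathbf 1[i\text{ is first in }S]-p_i^j\big)f'.$$
By (F2), $\mathbb E_kf=(p_i^k-p_i^j)\,\mathbb E_kf'$ for every $k$. Together with (6), this completes the induction. ∎

The next lemma removes the dependence on the number of items and replaces oscillation by Euclidean distance.

**Lemma 9.** *Let $1\le r\le n-1$ and let $\theta^0,\dots,\theta^r\in[-B,B]^n$ be centered. Put $d_j=\min\{1,\|\theta^j-\theta^0\|\}$. There is $f$ with $|f|\le1$, $\mathbb E_jf=0$ for $j\ge1$, and $|\mathbb E_0f|\ge c(r,B)\prod_jd_j$.*

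*Proof.* Assume that all $d_j>0$, and set $\epsilon=1/(3r^{3/2})$. Call $j$ *spiky* if $\operatorname{osc}_{[n]}(\theta^j-\theta^0)\ge\epsilon d_j$, and *diffuse* otherwise.

Choose a set $S_0$ of size $\min\{n,2r\}\ge r+1$ that contains a maximizer and a minimizer of each spiky difference. Lemma 8 gives a function $f_0$ of the order on $S_0$ whose mean vanishes at every spiky index, with $|\mathbb E_0f_0|\ge c(r,B)\prod_{j\text{ spiky}}d_j$.

For a diffuse $j$, let $u=\theta^j-\theta^0$. Pair its smallest coordinate with its largest, its second smallest with its second largest, and so on. Every pair straddles a median $\bar u$, so
$$\sum_{\text{pairs }(i,i')}(u_i-u_{i'})^2\ge\sum_i(u_i-\bar u)^2\ge\|u\|^2\ge d_j^2 .$$
Each term is at most $\epsilon^2d_j^2$. Discard the at most $2r$ pairs that meet $S_0$. The remaining sum is at least $d_j^2/2$.

Assign the items outside $S_0$ independently and uniformly to sets $S_1,\dots,S_r$. Let $Z_j$ be the part of the sum for $j$ that comes from pairs inside $S_j$. The pairs are disjoint, so
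$$\mathbb EZ_j\ge\frac{d_j^2}{2r^2},\qquad\operatorname{Var}Z_j\le\epsilon^2d_j^2\,\mathbb EZ_j .$$
Chebyshev's inequality gives $\mathbb P(Z_j<\mathbb EZ_j/2)\le8\epsilon^2r^2<1/r$. Hence some assignment has $Z_j\ge d_j^2/(4r^2)$ for all diffuse $j$. Fix it.

The comparisons on the pairs inside $S_j$ are independent under both $\theta^0$ and $\theta^j$. Their mean vectors differ by at least $\sigma'(2B)\sqrt{Z_j}$. By Kontorovich's inequality, some event $\mathcal A_j$ determined by the order on $S_j$ has $P_{\theta^0}(\mathcal A_j)-P_{\theta^j}(\mathcal A_j)\ge c(r,B)d_j$. By (F1), the function
$$f=f_0\prod_{j\text{ diffuse}}\big(\mathbf 1_{\mathcal A_j}-P_{\theta^j}(\mathcal A_j)\big)$$
has the required properties. ∎

### B.2 Proof of Theorem 4

(a) Suppose a linear combination of at most $n$ distinct PL distributions vanishes. Let any one of them be $P_{\theta^0}$, and apply Lemma 8 with $S=[n]$ and $B$ large enough. All $\omega_j$ are positive, so integrating $f$ shows that the coefficient of $P_{\theta^0}$ is zero. The difference of two mixtures involves at most $2K$ distinct distributions, which gives identifiability for $n\ge2K$.

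(b) In this proof the constants $c,C$ may depend on $K$ and $B$. Let $\varepsilon=\|p_\psi-p^*\|_1$. Apply Lemma 9 with $\theta^0=\theta^{*k}$ and the other $2K-1$ utility vectors of the two mixtures. This gives
$$\varepsilon\ge c\beta_0\Delta_0^{K-1}\prod_{j=1}^K\min\{1,\|\theta^j-\theta^{*k}\|\}.\tag{7}$$
If $\varepsilon\ge c\beta_0\Delta_0^{K-1}(\Delta_0/2)^K$, the claim holds for small enough $\lambda$. Otherwise each $\theta^{*k}$ has some $\theta^j$ at distance less than $\Delta_0/2$. These $K$ balls are disjoint, so each contains exactly one $\theta^j$, and we relabel accordingly. The other factors in (7) are then at least $\Delta_0/2$, so
$$\max_k\|\theta^k-\theta^{*k}\|\le\frac{C\varepsilon}{\beta_0\Delta_0^{2K-2}}.$$

Lemma 7 implies $\|P_\theta-P_{\theta'}\|_1\le C\|\theta-\theta'\|$, this bound being trivial at distances above $1/8$. Apply Lemma 9 to the $K$ true components alone. For each $k$,
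$$c\Delta_0^{K-1}|\beta_k-\beta_k^*|\le\Big\|\sum_j(\beta_j-\beta_j^*)P_{\theta^{*j}}\Big\|_1\le\varepsilon+C\max_j\|\theta^j-\theta^{*j}\| .$$
The map $\beta\mapsto a$ is $(2/\beta_0)$-Lipschitz on weights at least $\beta_0/2$. Hence $\|\psi-\psi^*\|\le\varepsilon/\lambda$ for some $\lambda$ that depends only on the inputs. ∎

## C Spectral Initialization

### C.1 The Spectral Centers

**Lemma 10.** *Let $K\le n$ and $N\ge C\tau n/\beta_0$. With probability at least $1-Ce^{-\tau\sqrt n}$, both of the following hold.*

*(a) If the separated branch is taken, then $\Gamma\ge D/2$, and the centers can be labeled so that $\|c_k-\mu_k\|\le\Gamma/10$.*

*(b) If $\Gamma\ge2D$, then the separated branch is taken.*

*Proof.* Write the first data matrix as $X=\bar X+E$, where each row of $\bar X$ is the mean of that row's component. Since $\bar X$ has rank at most $K$,
$$\|\bar X(\mathrm{Id}-Q)\|\le\|X(\mathrm{Id}-Q)\|+\|E\|\le2\|E\| .$$
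With the required probability, every component has at least $\beta_0N/2$ rows and Lemma 6(c) applies. Then $\|(\mathrm{Id}-Q)\mu_k\|^2\le C/\beta_0$ for all $k$.

Condition on $Q$. For a fresh ranking from component $k$, Lemma 6(a) and a net of the unit sphere in the range of $Q$ give $\|Q(x-\mu_k)\|\le C\sqrt{K+t}$ with probability at least $1-e^{-t}$. Call a projected point *good* if it lies within $R$ of its own $\mu_k$. For large $C_0$, each point is bad with probability at most $\beta_0/16$.

By Chernoff's bound, except with probability $(K+1)e^{-c\beta_0N}$, fewer than $\beta_0N/4$ points are bad and every component has at least $\beta_0N/4$ good points. Then every good point is dense. Every dense point has a good point within $2R$, so it lies within $3R$ of some $\mu_k$.

For (a), two centers at distance at least $D\ge100R$ cannot lie within $3R$ of the same mean. So the centers match the means one to one, and $\Gamma\ge D-6R\ge\max\{D/2,30R\}$.

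For (b), the dense points form $K$ nonempty groups of diameter at most $6R$, at mutual distances at least $2D-6R\ge D$. Algorithm 1 returns exactly one point from each group. ∎

### C.2 The List Search

**Lemma 11.** *Suppose $\hat\Sigma$ is within $\eta^2$ of $\Xi\Xi^\top$ plus a diagonal matrix, where $\Xi\in\mathbb R^{d\times K}$. Then $[d]$ has a partition into at most $4K+1$ intervals $I$, each satisfying $\|Q_I^\perp\Xi_I\|\le2\eta$. Here $\Xi_I$ consists of the rows in $I$, and $Q_I^\perp$ projects onto the orthogonal complement of $V_I$ in $\mathbb R^I$.*

*Proof.* Let $H=\Xi^\top\Xi+\eta^2\mathrm{Id}$. Give row $\Xi_e$, viewed as a column vector, the ridge leverage score $\Xi_e^\top H^{-1}\Xi_e$. These scores sum to at most $K$.

Scan the rows in order. Whenever the running total exceeds $1/2$, make the current row a singleton interval and reset the total. This creates at most $2K$ singletons and at most $2K+1$ other intervals, each of total score at most $1/2$.

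For a singleton, $Q_I^\perp=0$. For any other interval, $H^{-1/2}\Xi_I^\top\Xi_IH^{-1/2}$ has trace at most $1/2$. Hence $\Xi_I^\top\Xi_I\preceq H/2$, which rearranges to
$$\Xi_I^\top\Xi_I\preceq\Xi_{I^c}^\top\Xi_{I^c}+\eta^2\mathrm{Id}.\tag{8}$$
The block $\hat\Sigma_{I,I^c}$ is within $\eta^2$ of $\Xi_I\Xi_{I^c}^\top$, which has rank at most $K$. So $\|Q_I^\perp\Xi_I\Xi_{I^c}^\top\|\le2\eta^2$.

Let $v$ be a unit vector orthogonal to $V_I$, and put $\alpha=\Xi_I^\top v$. Then $\|\Xi_{I^c}\alpha\|\le2\eta^2$, and (8) gives
$$\|\alpha\|^2=v^\top\Xi_I\alpha\le\|\Xi_I\alpha\|\le2\eta^2+\eta\|\alpha\| .$$
Thus $\|\alpha\|\le2\eta$. ∎

**Lemma 12.** *Assume Condition O, and let $r_0\in(0,1)$ depend only on the inputs. There are $\eta$, depending only on the inputs, and $C_*$, depending also on $\tau$, with the following property. If $N\ge C_*n$, then with probability at least $1-2e^{-\tau n}$ the output of Algorithm 3 is within $r_0$ of $\psi^*$ after relabeling.*

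*Proof.* **The list contains a good candidate.** Fix a matching. Let $\hat\beta_k$, $\bar y_k$ and $\hat G_k$ be the empirical proportion, mean and covariance of component $k$ in the first batch. Then
$$\hat\Sigma=\sum_k\hat\beta_k\bar y_k\bar y_k^\top+\sum_k\hat\beta_k\hat G_k .$$
By (F1), $y$ has independent coordinates within each component. So for large $C_*$, with probability at least $1-e^{-\tau n}$, the following hold for all matchings and all $k$:

- $\hat\beta_k\ge\beta_0/2$;
- $\bar y_k$ is within $\eta$ of the true mean $\nu_k$;
- $\hat G_k$ is within $\eta^2$ of a diagonal matrix.

Apply Lemma 11 with the columns $\sqrt{\hat\beta_k}\,\bar y_k$. For one of the enumerated partitions, every $\bar y_k$ lies within $2\eta\sqrt{2(4K+1)/\beta_0}$ of $\bigoplus_IV_I$. Its projection has norm at most $\sqrt n$. Hence every $\nu_k$ is within $O(\eta)$ of a listed vector, where implicit constants depend only on the inputs.

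Clipping does not increase this error, and $\sigma^{-1}$ is Lipschitz on the clipping interval. By (2), the least squares fit is within $O(\eta)$ of $\theta^{*k}$, so it is kept when $\eta$ is small. Thus some candidate $\psi_0$ satisfies $\|\psi_0-\psi^*\|=O(\eta)$.

There are $n^{O(K)}$ partitions, and each subspace has dimension at most $K(4K+1)$. So the number of candidates is at most $(Kn/\eta)^{O(K^3)}$.

**Maximum likelihood selects a good candidate.** Put $\varepsilon=\lambda r_0$, with $\lambda$ from Theorem 4. By Lemma 7, we can fix $\eta$ so that $\mathbb E_*[p^*/p_{\psi_0}]\le1+\varepsilon^2/16$. Let $\mathcal L(\psi)=\prod_lp_\psi(\pi_l)/p^*(\pi_l)$ over the second batch. Markov's inequality for $1/\mathcal L(\psi_0)$ gives
$$\mathbb P\big(\mathcal L(\psi_0)\le e^{-N\varepsilon^2/8}\big)\le e^{-N\varepsilon^2/16}.$$
If $\|p_\psi-p^*\|_1\ge\varepsilon$, then $\sum_\pi\sqrt{p_\psi p^*}\le1-\varepsilon^2/8$. Markov's inequality for $\sqrt{\mathcal L(\psi)}$ then gives
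$$\mathbb P\big(\mathcal L(\psi)\ge e^{-N\varepsilon^2/8}\big)\le e^{-N\varepsilon^2/16}.$$
For large $C_*$, a union bound shows that the selected candidate has $\|p_\psi-p^*\|_1<\varepsilon$, except with probability $e^{-\tau n}$. Theorem 4(b) finishes the proof. ∎

## D Iterative Refinement

### D.1 The Gradient Step

*Proof of Theorem 5(a).* Let $h=\psi^*-\psi$, with $\|h\|\le r_0\le\min\{1/8,\Delta_0/2\}$. Then Theorem 4(b) applies to $\psi$, and the identity is a best relabeling. Put $\Lambda=p^*/p_\psi$ and $\chi=\|\Lambda-1\|_{L^2(p_\psi)}$. Theorem 4(b) and Lemma 7 give
$$\lambda\|h\|\le\|p^*-p_\psi\|_1\le\chi\le C\|h\| .$$
The population gradient is $g=\mathbb E_*U_\psi=\mathbb E_\psi[(\Lambda-1)U_\psi]$. By Lemma 7 and the Cauchy–Schwarz inequality, $\|g\|\le C'\|h\|$ with $C'\ge1$, and
$$\langle g,h\rangle\ge\chi(\chi-C\|h\|^2)\ge\lambda^2\|h\|^2/2,$$
provided $r_0\le\lambda/(2C)$. Choose $\gamma=\lambda^2/(2C'^2)$ and $\rho^2=1-\gamma\lambda^2/2$. Then
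$$\|\psi+\gamma g-\psi^*\|^2\le(1-\gamma\lambda^2+\gamma^2C'^2)\|h\|^2=\rho^2\|h\|^2 .$$

It remains to bound the sampling error. For any event, $p^*(\mathcal A)\le\|\Lambda\|_{L^2}\,p_\psi(\mathcal A)^{1/2}$. So for unit $v$, the variable $\langle U_\psi,v\rangle$ has sub-exponential norm at most $C$ under $p^*$ too. Apply Bernstein's inequality on a $1/2$-net of the unit sphere, of size at most $5^{K(n+1)}$. For $N'\ge CKsn$, the empirical gradient is within $C\sqrt{Ksn/N'}$ of $g$ with probability at least $1-2e^{-sn}$. This proves (3). ∎

### D.2 The Least Squares Step

From now on $\mathbb E_k$ is expectation under $P_{\theta^{*k}}$. Let $\mathcal F_k$ be the class of functions $f$ with $|f|\le1+\langle v,x-\mu_k\rangle^2$ for some unit $v$. We say that weights $q^1,\dots,q^K$ have *defect* at most $\varepsilon$ if
$$\big|\mathbb E_*[q^kf]-\beta_k^*\,\mathbb E_kf\big|\le\varepsilon\beta_k^*\qquad\text{for all }k\text{ and all }f\in\mathcal F_k .$$

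**Lemma 13.** *Let $\Gamma\ge2$ and put $\varepsilon_0=C\beta_0^{-2}e^{-c\Gamma^2}$.*

*(a) If $\|c_k-\mu_k\|\le\Gamma/10$ for all $k$, the nearest-center weights have defect at most $\varepsilon_0$.*

*(b) If $\|\psi-\psi^*\|_{\max}\le1/8$, the weights $q^k_\psi$ have defect at most $\varepsilon_0\|\psi-\psi^*\|_{\max}$.*

*Proof.* (a) Let $\Gamma_{jk}=\|\mu_j-\mu_k\|$. If $x$ is at least as close to $c_k$ as to $c_j$, then $\langle v,x-\mu_j\rangle\ge0.3\,\Gamma_{jk}$, where $v$ is the unit vector along $c_k-c_j$. Lemma 6(a) gives $\mathbb E_jq^k\le e^{-0.09\Gamma_{jk}^2}$ for $j\ne k$. It also gives $\mathbb E_jf^2\le C(1+\Gamma_{jk}^4)$ for all $j$ and all $f\in\mathcal F_k$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E_*[q^kf]-\beta_k^*\mathbb E_kf\big|\le\sum_{j\ne k}\big(\mathbb E_k[q^j|f|]+\mathbb E_j[q^k|f|]\big)\le CKe^{-c\Gamma^2}.$$
Now use $K\le1/\beta_0$ and $\beta_k^*\ge\beta_0$.

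(b) Let $h=\psi-\psi^*$ and $\psi_t=\psi^*+th$. Write $q^k$ for the posterior weights at $\psi_t$, and put $s_j=\frac d{dt}\log(\beta_j(t)P_{\theta^j(t)})$. At $t=0$ the defect is zero, and
$$\frac{d}{dt}q^k=\sum_{j\ne k}q^kq^j(s_k-s_j).$$
For $i\in\{j,k\}$ we have $q^kq^j\le(q^k)^{1/4}(q^i)^{1/4}(q^kq^j)^{1/4}$. Hölder's inequality under $p_{\psi_t}$ therefore gives
$$\mathbb E_*\big[q^kq^j|fs_i|\big]\le\Big\|\frac{p^*}{p_{\psi_t}}\Big\|_{L^4}\Big(\mathbb E_{\psi_t}[q^kf^4]\;\mathbb E_{\psi_t}[q^is_i^4]\;\mathbb E_{\psi_t}[q^kq^j]\Big)^{1/4}.$$
We bound the four factors.

- The likelihood ratio has norm at most $C$, by Lemma 7.
- $\mathbb E_{\psi_t}[q^kf^4]=\beta_k(t)\,\mathbb E_{\theta^k(t)}f^4\le C$, by Lemma 6(a) and (b).
- $\mathbb E_{\psi_t}[q^is_i^4]=\beta_i(t)\,\mathbb E_{\theta^i(t)}s_i^4\le C\|h\|_{\max}^4$, by Lemma 7 for one component.
- $\mathbb E_{\psi_t}[q^kq^j]\le\sum_\pi\min\{P_{\theta^k(t)},P_{\theta^j(t)}\}\le2e^{-(\Gamma-1)^2/4}$. Indeed, the two means are at least $\Gamma-1$ apart, and Lemma 6(a) applies on each side of their bisecting hyperplane.

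Summing over $j$ and integrating over $t\in[0,1]$ proves (b). ∎

**Lemma 14.** *Assume Condition S, and fix weights with defect at most $\varepsilon\le e^{-2\kappa}/32$. There is $A=A(M)$ such that for $s\ge1$ and $N'\ge Asn/\beta_0$, the output of Algorithm 2 satisfies*
$$\|\hat\psi-\psi^*\|_{\max}\le C_4e^{2\kappa}\varepsilon+\sqrt{\frac{Asn}{\beta_0N'}}$$
*with probability at least $1-Ce^{-s\sqrt n}$. Here $C_4\ge1$ is absolute.*

*Proof.* Fix $k$ and write $q,\beta,\theta$ for $q^k,\beta^*_k,\theta^{*k}$. Put
$$P_{ij}=\sigma(\theta_i-\theta_j),\qquad w_{ij}=e^{|\theta_i|+|\theta_j|},\qquad W=\operatorname{diag}(w_{ij})_{i<j}.$$
We have $\min\{P_{ij},1-P_{ij}\}\ge1/(2w_{ij})$. The moment condition gives
$$\|W\|\le e^{2\kappa}\le(Mn)^{1/4},\qquad\sum_{i<j}w_{ij}^2\le Mn^2 .$$
Let $t=4s\sqrt n$. Below we use at most $Kn^2\le e^{3\sqrt n}$ events in total, each failing with probability at most $2e^{-t}$.

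**Entrywise control.** Take $f=1$ or $f=\mathbf 1[i\succ j]-P_{ij}$. Then $|qf|\le1$ and $\mathbb E_*(qf)^2\le\mathbb E_*q\le2\beta$. By Bernstein's inequality, the sample mean of $qf$ is within $\beta\zeta$ of its expectation, where
$$\zeta=C\sqrt{t/(\beta N')}\le(Mn)^{-1/4}/32$$
for large $A$. Therefore
$$|\hat\beta_k/\beta-1|\le\varepsilon+\zeta\le\frac1{16},\qquad|\hat P^k_{ij}-P_{ij}|\le2(\varepsilon+\zeta)\le\frac1{8w_{ij}} .$$
Between $P_{ij}$ and $\hat P^k_{ij}$, the derivative of $\sigma^{-1}$ is thus at most $16w_{ij}$. Since $\theta_i=\frac1n\sum_{j\ne i}\sigma^{-1}(P_{ij})$, the Cauchy–Schwarz inequality gives
$$\|\hat\theta^k-\theta\|\le C\Big(\frac1n\sum_{i<j}w_{ij}^2(\hat P^k_{ij}-P_{ij})^2\Big)^{1/2}\le\frac C\beta\Big\|\frac1{N'}\sum_lY_l\Big\|,\tag{9}$$
where $Y_l=q(\pi_l)\,W(x(\pi_l)-\mu_k)$.

**Euclidean control.** We have $\|Y\|^2\le Mnq$. Together with the defect bound and Lemma 6(a), this gives, for every unit $v$,
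$$\|\mathbb E_*Y\|\le e^{2\kappa}\varepsilon\beta,\qquad\mathbb E_*\|Y\|^2\le2\beta Mn,\qquad\mathbb E_*\langle v,Y\rangle^2\le C\beta\|W\|^2\le C\beta\sqrt{Mn}.$$
By (4), the right side of (9) is at most
$$Ce^{2\kappa}\varepsilon+C\Big(\sqrt{\frac{Mn}{\beta N'}}+\sqrt{\frac{t\sqrt{Mn}}{\beta N'}}+\frac{t\sqrt{Mn}}{\beta N'}\Big)\le Ce^{2\kappa}\varepsilon+C\sqrt{\frac{Msn}{\beta_0N'}} .$$
The same bound holds for $|\log(\hat\beta_k/\beta)|$. Centering the log-weights at most doubles their largest error. Enlarging $A$ completes the proof. ∎

*Proof of Theorem 5(b).* Choose $C_3$ so large that Condition S implies $\Gamma\ge2$ and
$$C_4e^{2\kappa}\varepsilon_0\le1/32.\tag{10}$$
Then Lemma 13(b) and Lemma 14 give (3). ∎

### D.3 The Batch Schedule

**Lemma 15.** *Iterate an $(r_0,\rho,A)$-contracting step at rate $\rho$, starting within $r_0$ of $\psi^*$. There is $C'=C'(r_0,\rho,A,\tau)$ such that, if $N\ge C'n/\beta_0$, the final error is at most $C'\sqrt{n/(\beta_0N)}$ with probability at least $1-Ce^{-\tau\sqrt n}$.*

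*Proof.* Let $\nu=N\beta_0/n$. At step $t$, put $j=t_{\max}-t$ and use $s=\tau(1+j)$. We have $\rho^j\ge\nu^{-1/2}$. For large $\nu$, the noise term $e_j$ in (3) therefore satisfies
$$e_j^2\le\frac{2A\tau(1+j)}{(1-\rho)\rho^j\nu}=O\big(\nu^{-1/2}\log\nu\big).$$
For large $C'$, every $e_j$ is at most $\min\{1,(1-\rho)r_0\}$. So each sample is large enough for (3), and the iterates stay within $r_0$ of $\psi^*$. The final error is at most
$$\rho^{t_{\max}}r_0+\sum_j\rho^je_j\le\frac1{\sqrt\nu}\Big(r_0+\sqrt{\frac{2A\tau}{1-\rho}}\sum_{j\ge0}\rho^{j/2}\sqrt{1+j}\Big).$$
The failure probabilities sum to at most $C\sum_{j\ge0}e^{-\tau(1+j)\sqrt n}\le2Ce^{-\tau\sqrt n}$. ∎

## E Proofs of the Error Bounds

### E.1 Proof of Theorem 2

Choose $C_1^2\ge4C_3$, and work on the event of Lemma 10.

(b) The separated branch is taken, and $\|c_k-\mu_k\|\le\Gamma/10$. By Lemma 13(a), Lemma 14 with $s=\tau$, and (10), the first run of Algorithm 2 has error at most
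$$\frac1{32}+\sqrt{\frac{A\tau n}{\beta_0N}}\le\frac18$$
in $\|\cdot\|_{\max}$. Theorem 5(b) and Lemma 15 give the result.

(a) Suppose the separated branch is taken. Then $\Gamma\ge D/2$ and $\kappa\le B$, so Condition S holds with $M=e^{8B}$. The centers are within $\Gamma/10$ of the means, and the argument for (b) applies.

Otherwise, Lemma 12 places the initial estimate within the radius $r_0$ of Theorem 5(a). Lemma 15 gives the result. ∎

### E.2 Proof of Theorem 1

Let $g_i^k$ denote the utilities before centering.

**The inter-center gap.** Let $L\ge2$ and fix $j\ne k$. For each round-robin matching $\mathcal M$, put
$$Z_{\mathcal M}=\sum_{(i,i')\in\mathcal M}\big(\sigma(g_i^j-g_{i'}^j)-\sigma(g_i^k-g_{i'}^k)\big)^2 .$$
The terms are independent. At least $(L-1)/2$ of them involve an informative item, and each of these has one of two fixed, almost surely positive distributions. So $\mathbb Ee^{-Z_{\mathcal M}}\le e^{-cL}$.

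The quantity $2\|\mu_j-\mu_k\|^2$ is at least the average of the $Z_{\mathcal M}$. Jensen's inequality gives $\mathbb Ee^{-2\|\mu_j-\mu_k\|^2}\le e^{-cL}$. By Markov's inequality and a union bound, for an absolute $c_1>0$,
$$\mathbb P(\Gamma^2<c_1L)\le K^2e^{-c_1L}.\tag{11}$$

**The size of the utilities.** Since $\kappa\le2\max_{i,k}|g_i^k|$,
$$\mathbb P(\kappa>t)\le2KLe^{-t^2/8}.\tag{12}$$
Let $G_k=\frac1n\sum_ie^{8|g_i^k|}$. By Jensen's inequality, $\frac1n\sum_ie^{8|\theta_i^{*k}|}\le G_k^2$. The summands of $G_k$ are independent and have bounded moments of each fixed order. Thus $\mathbb EG_k\le C$ and $\mathbb E(G_k-\mathbb EG_k)^{20}\le Cn^{-10}$. By Markov's inequality, the moment condition holds

- with an absolute $M$, with probability $1-O(Kn^{-10})$;
- with $M=(CK/\delta)^2$, with probability at least $1-\delta/4$.

**The regime $L\ge L_0:=C_5(K+B)$.** Take $C_5$ large, independently of $C_2\ge1$. By (11), and by (12) with $t$ a small multiple of $L$, we have $\Gamma^2\ge C_3(K+\kappa)$ and $\Gamma\ge2D$, except with probability $Ce^{-cL}\le\delta/4$.

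Theorem 2(b), with $\tau=1$ and the first choice of $M$, now proves part (a), because $L_0\le C(K+\log(1/\delta))$. With $\tau=\log(C/\delta)$ and the second choice of $M$, it proves part (b) in this regime.

**The regime $L<L_0$.** For large $C_2$, (12) gives
$$\mathbb P(\kappa>B)\le2C_5K(K+B)e^{-B^2/8}\le\delta/4 .$$
For $u=\theta^{*j}-\theta^{*k}$, we have $\|u\|\ge|u_1-u_2|/\sqrt2$. The variable $(u_1-u_2)/\sqrt2$ is centered Gaussian with variance at least one, even when $L=1$. So $\mathbb P(\|u\|<\Delta_0)\le\Delta_0$.

A union bound shows that Condition O holds with probability at least $1-\delta/2$. Theorem 2(a) with $\tau=\log(C/\delta)$ completes the proof, since the inputs depend only on $K$ and $\delta$. ∎

### E.3 Proof of Proposition 3

Let $d=K\lfloor n/2\rfloor$ and $\zeta=c_2\sqrt{K/m}$, with $c_2$ small. For $\omega\in\{\pm1\}^d$, put
$$\theta^k(\omega)=\theta^{*k}+\zeta\sum_{i\le n/2}\omega_{ki}(\mathbf e_{2i-1}-\mathbf e_{2i}).$$
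These vectors lie in the stated neighborhood. Flipping one sign changes two log-rates of one component by $2\zeta$. Even if the labels and clocks are revealed, the Kullback–Leibler divergence between the two samples is at most $Cm\zeta^2/K=Cc_2^2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator of $\omega$ makes at least $\frac d2(1-\frac14)=3d/8$ errors in expectation under some $\omega$. It then makes at least $d/8$ errors with probability at least $1/4$.

Given $\hat{\boldsymbol\theta}$, label each column by the nearest $\theta^{*k}$, using any labeling if this is not a bijection. Estimate $\omega_{ki}$ by the sign of $\langle\hat\theta^k-\theta^{*k},\mathbf e_{2i-1}-\mathbf e_{2i}\rangle$.

Suppose $\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta(\omega))<\zeta\sqrt d/2$. Since $\zeta\sqrt{Kn}\le c_2\Delta$, the labeling is then correct. Each wrong sign contributes at least $2\zeta^2$ to the squared distance, so fewer than $d/8$ signs are wrong. Hence, with probability at least $1/4$,
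$$\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta(\omega))\ge\zeta\sqrt d/2\ge c\sqrt{K^2n/m}.\qquad∎$$
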